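# REPAIRING CORRUPTED LABELS USING SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether adversarially corrupted labels can be repaired once, before an analysis has been chosen. An adversary replaces up to $k$ of $n$ labels, and the learner holds predictions whose mean squared error on the clean labels is at most $\beta^2$. Our main result is that an explicit shrinkage toward the predictions, which does not use $\beta$, is nearly minimax for every linear statistic at once. Evaluating the statistic on the repaired labels gives worst-case error at most
$$\kappa=\sqrt{\frac{1+\sqrt2}{2}}<1.099$$
times that of the best estimator designed for this statistic with knowledge of $\beta$. No smaller absolute constant is possible, even for repairs that know $\beta$. Earlier methods give the factors $2$ and $1.618$, and every repair that changes at most $k$ labels loses a factor of at least $\sqrt2$. A second choice of the shrinkage parameter recovers the labels with average absolute error $\beta\sqrt{2k/n}$, which is exactly the minimax error for their mean alone. We also give a repair that adapts to light-tailed prediction errors, and we derive confidence intervals from the repaired data.

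## 1 INTRODUCTION

Robust estimators are usually built for one parameter at a time. A dataset, however, often has many users. A survey organization releases one file, from which different analysts compute overall means, subgroup comparisons and regressions. If some responses are fraudulent, the organization has to decide what to release without knowing these analyses. We study this decision under the following adversary.

**Definition 1** (Label contamination). *The adversary sees the clean labels $y\in\mathbb R^n$ and the predictions $f\in\mathbb R^n$. It gives the learner any $\widetilde y\in\mathbb R^n$ with $\|\widetilde y-y\|_0\le k$, where $1\le k\le n/2$. Predictions and features are not corrupted.*

Anonymous (2026) showed that a bound $\beta^2$ on the mean squared error (MSE) of the predictions makes confidence intervals possible in this model. Their intervals are centered at a *midpoint estimator*, whose worst-case distance to the clean sample mean is $\beta\sqrt{2k/n}$. They prove that this is optimal. The estimator needs $\beta$, and it returns a single number.

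**Question 1.** Can the learner repair the labels themselves, so that every analyst who treats them as clean does nearly as well as the best robust estimator for that analysis?

A classical argument gives a factor of $2$: output any label vector consistent with both constraints (Donoho & Liu, 1988; Traub et al., 1988). Replacing the $k$ labels farthest from their predictions by those predictions gives the golden ratio $1.618$, by a theorem of Shen & Li (2018). Both methods try to locate the corrupted labels. Proposition 2.2 shows the limit of that approach.

**Observation 1** (Outlier replacement is not enough). A repair that changes at most $k$ labels loses a factor of at least $\sqrt2$ on some subgroup mean.

### 1.1 Our Model

We use the two constraints of Anonymous (2026). Fix $f$ and $\beta>0$, and call a pair $(y,\widetilde y)$ *admissible* if
$$\|\widetilde y-y\|_0\le k,\qquad \|y-f\|_2\le\beta\sqrt n .$$
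A *linear statistic* is a linear map $A$ from $\mathbb R^n$ to a normed space. Examples include weighted means, differences of group means, and least squares or kernel ridge fits with error measured in any norm. Its *minimax error* is
$$R(A)=\inf_{\Psi}\ \sup_{(y,\widetilde y)\text{ admissible}}\|\Psi(\widetilde y)-Ay\| .$$
The estimator $\Psi$ may depend on $A$, $f$, $k$ and $\beta$, and has no computational restriction.

**Problem 1** (Universal label repair). *A repair is a map $\widetilde y\mapsto\widehat y\in\mathbb R^n$. Its **price** is the smallest $c$ such that*
$$\|A\widehat y-Ay\|\le c\,R(A)$$
*for every linear statistic $A$ and every admissible pair. Determine the infimum $\kappa_{n,k}$ of the price over all repairs, including those that depend on $\beta$.*

### 1.2 Our Results

None of our repairs uses $\beta$. Their guarantees are deterministic and scale with the realized prediction error.

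1. **Universal Repair** (Theorem 3.1): An explicit shrinkage rule has price at most $\kappa=1.0986\ldots$ for all $n$ and $k$.

2. **Optimality of the Constant** (Theorem 3.2): Whenever $k/n\le1-1/\sqrt2\approx0.29$,
$$\kappa-\frac1{48k^2}\le\kappa_{n,k}\le\kappa .$$
The lower bound uses only differences of two group means.

3. **Exact Minimax Label Recovery** (Theorem 4.1): With a different parameter, the same rule has average absolute label error at most $\beta\sqrt{2k/n}$. This is optimal for every $n$ and $k$. It extends the midpoint estimator's worst-case guarantee to all Lipschitz averages simultaneously.

4. **Adaptation to Light Tails** (Theorem 4.2): A clipping rule has a guarantee that involves only the $2k$ largest clean prediction errors. Its constant is $\sqrt2$, which is optimal as $k/n\to0$.

Section 5 derives confidence intervals. For $k/n>1-1/\sqrt2$ the upper bound $\kappa$ still holds, but we do not determine the optimal price.

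## 2 MODEL

Write $\|a\|_{(2k)}$ for the Euclidean norm of the $2k$ entries of $a$ that are largest in absolute value. For a map $T$ from $\mathbb R^n$ to a normed space, linear or not, define its *sparse modulus*
$$\omega(T)=\sup\left\{\frac{\|T(z)-T(z')\|}{\|z-z'\|_2}\ :\ 1\le\|z-z'\|_0\le2k\right\}.$$
If $T(z)=\langle a,z\rangle$, then $\omega(T)=\|a\|_{(2k)}$. The standard two-point argument relates this quantity to the minimax error.

**Proposition 2.1.** *Every linear statistic satisfies $R(A)\ge\beta\sqrt n\,\omega(A)$. Equality holds if $A$ is real-valued.*

For the sample mean, this recovers the value $\beta\sqrt{2k/n}$ of Anonymous (2026, Theorem 4.1). It also lets us formalize Observation 1.

**Proposition 2.2.** *A repair that always satisfies $\|\widehat y-\widetilde y\|_0\le k$ has price at least $\sqrt2$.*

**Certifying a repair.** A better repair must change more than $k$ labels, so its error vector need not be $2k$-sparse. We control such errors by distributing a total weight of $2k$ over the coordinates. The next lemma is a form of the variational description of the $2k$-support norm (Argyriou et al., 2012; McDonald et al., 2016). Throughout, we set $0/0=0$.

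**Lemma 2.3** (Weight certificate). *Let $v\in\mathbb R^n$ and $w\in[0,1]^n$. Suppose that $\sum_iw_i\le2k$, and that $v_i=0$ whenever $w_i=0$. Then, for every $y$ and every $T$ with $\omega(T)<\infty$,*
$$\|T(y+v)-T(y)\|\le\omega(T)\Big(\sum_{i=1}^n\frac{v_i^2}{w_i}\Big)^{1/2}.$$

We prove Proposition 2.1 and Lemma 2.3 in Section A, and Proposition 2.2 in Section D.

## 3 THE SHRINKAGE REPAIR

Let $r_i=\widetilde y_i-f_i$ be the observed residuals. We assign label $i$ the share $r_i^2/(r_i^2+\lambda)$ of the corruption budget, and choose $\lambda$ so that the shares sum to $k$. This fixes the scale at which labels are pulled toward their predictions.

**Algorithm 1** Shrinkage repair

**Input:** Observed labels $\widetilde y$, predictions $f$, budget $k$, parameter $\theta>0$

1. Set $r=\widetilde y-f$. If $\|r\|_0\le k$, **return** $\widehat y=f$.
2. Find $\lambda>0$ such that $\displaystyle\sum_{i=1}^n\frac{r_i^2}{r_i^2+\lambda}=k$.
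3. **Return** $\displaystyle\widehat y_i=f_i+\frac{\theta\lambda}{\theta\lambda+r_i^2}\,r_i$ for each $i\in[n]$.

The sum in line 2 decreases strictly from $\|r\|_0$ to $0$, so $\lambda$ exists and is unique. It can be found by bisection, with $O(n)$ operations per step.

**Theorem 3.1** (Universal repair). *Run Algorithm 1 with $\theta=\sqrt2-1$. For every $y$ with $\|y-\widetilde y\|_0\le k$ and every $T$ with $\omega(T)<\infty$,*
$$\|T(\widehat y)-T(y)\|\le\kappa\,\omega(T)\,\|y-f\|_2 .$$
*In particular, this repair has price at most $\kappa$, for every $\beta$.*

The proof, in Section C, starts from a balance identity. The total share assigned to clean labels equals the total share missing from corrupted labels. We use this identity to pair clean labels fractionally with corrupted ones, which reduces the theorem to an inequality in two real variables.

Because the bound is deterministic, the analyst may choose $T$ after seeing the data. The predictions may even have been fitted to the corrupted labels.

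**Theorem 3.2** (Optimality of the constant). *Let $m$ be an integer with $2k\le m\le n$, and let $M=(m-k)/k$. Then*
$$\kappa_{n,k}^2\ge\frac{M^2+M}{M^2+1}.$$
*If $n\ge(2+\sqrt2)k$, it follows that $\kappa_{n,k}\ge\kappa-1/(48k^2)$.*

In the hard instance, $m$ labels have identical residuals, so the learner cannot tell which $k$ of them are corrupted. The analyst compares the mean of those $k$ labels with the mean of the other $m-k$. We give the proof in Section D.

The two theorems also determine how far the two-point bound can be from the minimax error when the statistic is known in advance.

**Corollary 3.3.** *Every linear statistic satisfies*
$$\beta\sqrt n\,\omega(A)\le R(A)\le\kappa\,\beta\sqrt n\,\omega(A),$$
*and $\kappa$ is the smallest absolute constant for which this holds.*

**Worst-case and instance-wise optimality.** The midpoint estimator is also optimal on each observed instance, whereas our benchmark is the worst case over instances. The instance-wise version of Problem 1 admits no absolute constant below the classical $2$ (Example 1).

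## 4 RECOVERING LABELS AND ADAPTING TO TAILS

**Label recovery.** For averages that weight all labels equally, the factor $\kappa$ can be removed.

**Theorem 4.1** (Exact minimax label recovery). *Run Algorithm 1 with $\theta=1$. For every $y$ with $\|y-\widetilde y\|_0\le k$,*
$$\|\widehat y-y\|_1\le\sqrt{2k}\,\|y-f\|_2 .$$
*Hence $\frac1n\sum_i|\widehat y_i-y_i|\le\beta\sqrt{2k/n}$ on every admissible pair. For every $n$, $k$ and $\beta$, no repair has a smaller worst-case average absolute error.*

Consequently, for all $1$-Lipschitz functions $\phi_1,\dots,\phi_n$,
$$\Big|\frac1n\sum_i\phi_i(\widehat y_i)-\frac1n\sum_i\phi_i(y_i)\Big|\le\beta\sqrt{2k/n}.$$
This covers, for example, the absolute and quantile losses of all candidate models at once.

**Light tails.** Theorems 3.1 and 4.1 depend on the full prediction error $\|y-f\|_2$. When the clean errors are spread evenly, $\|y-f\|_{(2k)}$ is much smaller. To exploit this, sort the absolute residuals as $|r|_{(1)}\ge\dots\ge|r|_{(n)}$ and define the *clipping repair*
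$$\tau=\frac1k\sum_{i=k+1}^{2k}|r|_{(i)},\qquad \widehat y_i=f_i+\operatorname{sign}(r_i)\min\{|r_i|,\tau\}.$$

**Theorem 4.2** (Adaptation to light tails). *For every $y$ with $\|y-\widetilde y\|_0\le k$ and every $T$ with $\omega(T)<\infty$, the clipping repair satisfies*
$$\|T(\widehat y)-T(y)\|\le\sqrt2\,\omega(T)\,\|y-f\|_{(2k)} .$$
*If any repair has this property with a constant $c$ in place of $\sqrt2$, then $c\ge\sqrt2/(1+\sqrt2\,k/n)$.*

For example, if every clean prediction error is at most $\sigma$ in absolute value, the error for the mean is at most $2\sqrt2\,\sigma k/n$. Both theorems are proved in Section E.

**Vector-valued labels.** The upper bounds in Theorems 3.1, 4.1 and 4.2 hold with the same proofs for labels in any normed space. Absolute values are read as norms, and clipping is radial. The constants do not depend on the dimension.

## 5 DERIVING CONFIDENCE INTERVALS

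We now adopt the sampling assumptions of Anonymous (2026). The pairs $(X_i,Y_i)$ are i.i.d. from $P$, and $\operatorname{Var}(Y)<\infty$. The predictions $f_i=f(X_i)$ come from a fixed predictor with $\mathbb E(Y-f(X))^2<\beta^2$. The budget is $k=\lfloor\eta n\rfloor$ for a fixed $\eta\in(0,1/2]$.

**Corollary 5.1.** *For each such $P$, the following statements hold uniformly over adversaries.*

*(i) Let $h$ be a fixed bounded measurable function, and put $h_i=h(X_i)$. Let $\widehat\sigma_{hf}$ be the empirical standard deviation of $(h_if_i)_i$, normalized by $1/n$. With $\theta=\sqrt2-1$, the interval*
$$\frac1n\sum_{i=1}^nh_i\widehat y_i\ \pm\ \frac{\kappa\beta\,\|(h_i)_i\|_{(2k)}+z_{1-\alpha/2}\big(\widehat\sigma_{hf}+\beta\max_i|h_i|\big)}{\sqrt n}$$
*has asymptotic coverage at least $1-\alpha$ for $\mathbb E[h(X)Y]$. Here $z_{1-\alpha/2}$ is the standard normal quantile.*

*(ii) With $\theta=1$, let $\widehat Q_n$ be the empirical distribution of the repaired labels. Let $Q$ be the law of $Y$, and let $W_1$ denote the $1$-Wasserstein distance. Then*
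$$\Pr\{W_1(\widehat Q_n,Q)\le\beta\sqrt{2\eta}\}\to1 .$$

Some accuracy bound is necessary for intervals of bounded length (Anonymous, 2026, Proposition 2.1). Here it affects only the widths, so analysts who disagree about $\beta$ can use the same repaired file. Part (ii) uses the strict MSE inequality and is pointwise in $P$. The proof is in Section E.3.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It reports no experiments, and no proof relies on computer verification.

## A NOTATION AND STANDARD TOOLS

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $r=\widetilde y-f$ | Observed residuals |
| $u=y-f$ | Clean residuals |
| $\widehat u=\widehat y-f$ | Repaired residuals |
| $v=\widehat u-u$ | Repair error |
| $C$ | A set of exactly $k$ indices containing all corrupted ones |
| $D=[n]\setminus C$ | The remaining indices, on which $u_i=r_i$ |
| $p_i=r_i^2/(r_i^2+\lambda)$, $q_i=1-p_i$ | Budget shares and their complements |
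| $b=1+\sqrt2$ | Satisfies $b^2=2b+1$, $1/b=\sqrt2-1$ and $\kappa^2=b/2$ |

When Algorithm 1 reaches line 2, we have $\sum_ip_i=k=|C|$. This gives the balance identity
$$Z:=\sum_{i\in D}p_i=\sum_{j\in C}q_j>0. \tag{1}$$

When it stops at line 1, the error $v=-u$ is $2k$-sparse. The bounds in Theorems 3.1 and 4.1 then follow from the definition of $\omega$ and from Cauchy–Schwarz, respectively. We therefore assume $\|r\|_0>k$ in their proofs.

### A.2 Proof of Proposition 2.1

Choose a $2k$-sparse unit vector $z$ with $\|Az\|=\omega(A)$, and let $y^\pm=f\pm\beta\sqrt n\,z$. Split the support of $z$ into two sets of size at most $k$. Let $\widetilde y$ agree with $y^+$ on the first set and with $y^-$ elsewhere. Both pairs $(y^\pm,\widetilde y)$ are admissible, and $\|Ay^+-Ay^-\|=2\beta\sqrt n\,\omega(A)$. Any estimate is at least half this distance from one of the two targets.

Now let $A$ be real-valued. Two clean vectors that are admissible with the same $\widetilde y$ differ in at most $2k$ coordinates, and their Euclidean distance is at most $2\beta\sqrt n$. The possible values of $Ay$ thus lie in an interval of length at most $2\beta\sqrt n\,\omega(A)$. Its midpoint attains the bound. $\square$

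### A.3 Proof of Lemma 2.3

Since $2k$ is an integer, the vertices of $\{w\in[0,1]^n:\sum_iw_i\le2k\}$ are indicators of sets of size at most $2k$. Write $w=\sum_S\pi_S\mathbf 1_S$ as a convex combination of such vertices, with all $\pi_S>0$. Let $v^S$ equal $v_i/w_i$ on $S$ and zero elsewhere. Then $v=\sum_S\pi_Sv^S$.

Move from $y$ to $y+v$ by adding the vectors $\pi_Sv^S$ one at a time. Each step changes at most $2k$ coordinates, so
$$\|T(y+v)-T(y)\|\le\omega(T)\sum_S\pi_S\|v^S\|_2\le\omega(T)\Big(\sum_S\pi_S\|v^S\|_2^2\Big)^{1/2}.$$
The last sum equals $\sum_iv_i^2/w_i$. $\square$

## B RELATED WORK

**Robust Estimation with Side Information.** The model and the minimax error for the mean are due to Anonymous (2026). Proposition 2.1 extends their midpoint and indistinguishability arguments to general weights. Their paper does not consider repairing the label vector.

**Optimal Recovery.** The factor $2$ for an arbitrary consistent solution is a basic fact of information-based complexity (Traub et al., 1988). It also underlies minimum distance estimation (Donoho & Liu, 1988). The idea that one shrinkage rule can be nearly optimal for many recovery problems appears in Donoho (1995), where the noise is bounded coordinatewise at a known level.

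**Sparse Denoising.** The vector $r$ is the sum of the $k$-sparse vector $\widetilde y-y$ and the noise $u$, so label repair is a sparse denoising problem. Let $H_k$ keep the $k$ largest entries in absolute value. Shen & Li (2018, Theorem 1) prove the tight bound
$$\|H_k(r)-s\|_2\le\frac{1+\sqrt5}{2}\,\|r-s\|_2$$
for $k$-sparse $s$ and $n\ge2k$. The repair $\widehat u=r-H_k(r)$ has a $2k$-sparse error, so its price is the golden ratio. This is the smallest price we know how to obtain from an earlier result. Petersen & Jung (2020) study sparse recovery at unknown noise levels for general measurement matrices.

**Self-Tuned Weights.** The weights $\lambda/(\lambda+r^2)$ and the equation in line 2 of Algorithm 1 come from Student-$t$ M-estimation (Kent & Tyler, 1991). Lee & Valiant (2021) choose a scale by fixing the total weight removed from a sample. Rubtsov (2026) gives recent finite-sample bounds for a related estimator. Clipping at order statistics is also classical (see Lugosi & Mendelson, 2021). Our contribution is the choice of parameters that makes these devices optimal for label repair, with the matching upper and lower bounds.

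**Simultaneous Estimation and Sharp Constants.** Nietert et al. (2023; 2024) estimate contaminated distributions in Wasserstein distance, and Bartl & Mendelson (2025) estimate the means of a function class uniformly. Their guarantees hold up to constant factors. Gupta et al. (2024) show that, under an operator norm bound on the covariance and for small corruption fractions, robust mean estimation in $\mathbb R^d$ loses a factor $\sqrt{2d/(d+1)}$ relative to one dimension. The vector form of Theorem 4.1 shows that there is no such loss under an MSE bound.

## C THE UNIVERSAL GUARANTEE

We first prove the scalar inequality that controls one clean label paired with one corrupted label. For $x\ge0$, define
$$g(x)=\frac{x(x+b)}{(1+x)^2}.$$

**Lemma C.1** (Pair inequality). *For all $x,z\ge0$,*
$$g(x)\max\Big\{x,\ \frac{b(x+b)}{z+b}\Big\}+b\,g(z)\le\frac b2\,(x+b).$$

*Proof.* We treat the two terms of the maximum separately.

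*First term.* With $\rho=x/(1+x)$, we have
$$g(x)=b\rho-\sqrt2\,\rho^2\le\frac{b^2}{4\sqrt2}\le\frac b2,$$
because $b\le2\sqrt2$. Hence $xg(x)+bg(z)\le\frac b2(x+b)$.

*Second term.* Put $G(x)=(x+b)g(x)$. After multiplication by $(z+b)/b$, the claim becomes
$$G(x)+G(z)\le\tfrac12(x+b)(z+b). \tag{2}$$
Using $4x=(x+1)^2-(x-1)^2$ and $x+b=(x+1)+\sqrt2$, we obtain
$$
\begin{aligned}
4G(x)&=(x+b)^2-(x-1)^2\Big(1+\frac{\sqrt2}{x+1}\Big)^2\\
&\le(x+b)^2-(x-1)^2-2\sqrt2\,\frac{(x-1)^2}{x+1}.
\end{aligned}
$$
Add the same bound for $z$ and subtract $2(x+b)(z+b)$. Since
$$(x-z)^2-(x-1)^2-(z-1)^2=2(x-1)(1-z),$$
inequality (2) follows once we show
$$(x-1)(1-z)\le\sqrt2\left[\frac{(x-1)^2}{x+1}+\frac{(z-1)^2}{z+1}\right]. \tag{3}$$

The left side is nonpositive unless $x$ and $z$ lie on opposite sides of $1$. By symmetry, we may assume $x=1+s$ and $z=1-t$, with $s>0$ and $0<t\le1$. By Cauchy–Schwarz, the bracket in (3) is at least $(s+t)^2/(s-t+4)$. Finally,
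$$st(s-t+4)\le s^2+4st=\tfrac43(s+t)^2-\tfrac13(s-2t)^2\le\sqrt2\,(s+t)^2 .$$
This proves (3). $\square$

*Proof of Theorem 3.1.* By Lemma 2.3, it suffices to find weights satisfying its hypotheses and
$$\sum_{i=1}^n\frac{v_i^2}{w_i}\le\frac b2\,\|u\|_2^2. \tag{4}$$
Multiplying $r$ and $u$ by $c>0$ multiplies $v$ by $c$ and $\lambda$ by $c^2$. We may therefore assume $\lambda=b$, so that $\theta\lambda=1$. With $x_i=r_i^2$,
$$\widehat u_i=\frac{r_i}{1+x_i},\qquad p_i=\frac{x_i}{x_i+b},\qquad q_i=\frac b{x_i+b}.$$

**Step 1: choosing the weights.** Set $w_j=1$ for $j\in C$, and set
$$w_i=\frac1Z\sum_{j\in C}\min\{p_i,q_j\}\qquad\text{for } i\in D.$$
By (1), $w_i\le1$. Also $w_i\le kp_i/Z$, so the weights on $D$ sum to at most $k$, and all weights sum to at most $2k$. If $w_i=0$, then $i\in D$ and $r_i=0$, so $v_i=0$. Such indices contribute nothing below, and we omit them.

**Step 2: the coordinates in $C$.** Since $2/b+1/b^2=1$, Cauchy–Schwarz gives, for $j\in C$,
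$$v_j^2\le(|u_j|+|\widehat u_j|)^2\le\frac b2u_j^2+b^2\,\widehat u_j^{\,2}=\frac b2u_j^2+b\,q_j\,g(x_j). \tag{5}$$

**Step 3: the coordinates in $D$.** For $i\in D$ we have $u_i=r_i$, so
$$v_i^2=\frac{x_i^3}{(1+x_i)^2}=p_i\,x_i\,g(x_i).$$
The weight $w_i$ is the average of $\min\{1,p_i/q_j\}$ under the probabilities $q_j/Z$ on $C$. Convexity of the reciprocal gives
$$\frac1{w_i}\le\sum_{j\in C}\frac{q_j}Z\max\Big\{1,\frac{q_j}{p_i}\Big\}.$$
Since $x_iq_j/p_i=b(x_i+b)/(x_j+b)$, it follows that
$$\frac{v_i^2}{w_i}\le\sum_{j\in C}\frac{p_iq_j}Z\,g(x_i)\max\Big\{x_i,\frac{b(x_i+b)}{x_j+b}\Big\}. \tag{6}$$

**Step 4: summing over pairs.** Multiply the last term of (5) by $\sum_{i\in D}p_i/Z=1$. Then sum (5) over $C$ and (6) over $D$, and apply Lemma C.1:
$$
\begin{aligned}
\sum_{i=1}^n\frac{v_i^2}{w_i}
&\le\frac b2\sum_{j\in C}u_j^2+\sum_{i\in D}\sum_{j\in C}\frac{p_iq_j}Z\left[g(x_i)\max\Big\{x_i,\frac{b(x_i+b)}{x_j+b}\Big\}+b\,g(x_j)\right]\\
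&\le\frac b2\sum_{j\in C}u_j^2+\frac b2\sum_{i\in D}p_i(x_i+b).
\end{aligned}
$$
On $D$ we have $p_i(x_i+b)=x_i=u_i^2$. This proves (4).

On an admissible pair, $\|u\|_2\le\beta\sqrt n$. Proposition 2.1 then gives $\|A\widehat y-Ay\|\le\kappa R(A)$ for every linear statistic $A$. $\square$

## D LOWER BOUNDS

### D.1 Proof of Theorem 3.2

Choose $c>0$ with $c^2k(M^2+M)=n\beta^2$, and let $\widetilde y=f+c\mathbf 1_{[m]}$. For each $C\subseteq[m]$ of size $k$, define
$$u^C=c\,\mathbf 1_{[m]\setminus C}-cM\,\mathbf 1_C,\qquad y^C=f+u^C,\qquad A_Cz=\langle u^C,z\rangle .$$
Then $\|u^C\|_2^2=n\beta^2$, so each pair $(y^C,\widetilde y)$ is admissible. Up to scale, $A_C$ is the mean over $[m]\setminus C$ minus the mean over $C$. Since $M\ge1$, Proposition 2.1 gives
$$R(A_C)=\beta\sqrt n\cdot c\sqrt{k(M^2+1)} .$$

Draw $C$ uniformly at random. Each coordinate of $u^C$ in $[m]$ has expectation $c(m-k)/m-cMk/m=0$, so $\mathbb Eu^C=0$. The output $\widehat u$ of a repair does not depend on $C$. Therefore
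$$\mathbb E\,A_C(y^C-\widehat y)=\mathbb E\|u^C\|_2^2-\langle\mathbb Eu^C,\widehat u\rangle=n\beta^2. \tag{7}$$
For some $C$ the error is at least $n\beta^2$. Dividing by $R(A_C)$ shows that the price is at least $\sqrt{(M^2+M)/(M^2+1)}$. The same calculation applies to the expected error of a randomized repair.

If $n\ge(2+\sqrt2)k$, take $m=\lfloor(2+\sqrt2)k\rfloor$. Then $M\ge2$ and $|M-b|<1/k$, so
$$\kappa^2-\frac{M^2+M}{M^2+1}=\frac{(M-b)^2}{2b(M^2+1)}\le\frac1{10bk^2}<\frac1{24k^2}.$$
Since $\kappa+\kappa_{n,k}\ge2$, we obtain $\kappa-\kappa_{n,k}\le1/(48k^2)$. $\square$

### D.2 Proof of Corollary 3.3

The inequalities follow from Proposition 2.1 and Theorem 3.1. For sharpness, let $A$ be the identity map into $\mathbb R^n$ with the norm
$$N(z)=\max\{\langle a,z\rangle:\|a\|_{(2k)}\le1\}.$$
On $2k$-sparse vectors, $N$ equals the Euclidean norm, so $\omega(A)=1$. Every estimator of $Ay$ is a repair. By (7), for some $C$ its error is at least
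$$\frac{n\beta^2}{\|u^C\|_{(2k)}}=\beta\sqrt n\,\sqrt{\frac{M^2+M}{M^2+1}} .$$
Letting $k\to\infty$ with $n=m=\lfloor(2+\sqrt2)k\rfloor$ completes the proof. $\square$

### D.3 Proof of Proposition 2.2

Let $\widetilde y=f+c\mathbf 1_{[2k]}$, where $c>0$ and $2kc^2=n\beta^2$. The repair leaves some set $C\subseteq[2k]$ of $k$ labels unchanged. The vector $y=\widetilde y-2c\mathbf 1_C$ is admissible with $\widetilde y$. For the mean over $C$, the repair has error $2c$. The minimax error of this statistic is $\beta\sqrt{n/k}=\sqrt2\,c$. $\square$

**Example 1** (No instance-wise analogue). Let $k=1$ and $r=c\mathbf 1$, where $c>0$ and $(n-1)c^2=n\beta^2$. The admissible clean residual vectors are exactly $c(\mathbf 1-e_j)$ for $j\in[n]$, where $e_j$ is the $j$th standard basis vector. On this instance, their sum is known exactly, and each coordinate can be estimated within $c/2$.

A repair that is within a finite factor of optimal for the sum must satisfy $\sum_i\widehat u_i=c(n-1)$. Some $\widehat u_j$ is then at least $c(1-1/n)$, although $u_j$ may be zero. On that coordinate the repair loses a factor of at least $2(1-1/n)$.

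## E DEFERRED PROOFS

### E.1 Proof of Theorem 4.1

Rescale so that $\lambda=1$. Then $\widehat u_i=q_ir_i$ and $q_ir_i^2=p_i$, so $\widehat u_i^{\,2}=p_iq_i$. Set $w_i=p_i$ on $D$ and $w_j=1+p_j$ on $C$. These weights sum to $2k$.

For $i\in D$ we have $v_i=-p_ir_i$, and hence
$$\frac{v_i^2}{w_i}=p_ir_i^2=u_i^2-p_i .$$
For $j\in C$, Cauchy–Schwarz gives
$$v_j^2\le\big(|u_j|+\sqrt{p_jq_j}\big)^2\le(1+p_j)(u_j^2+q_j).$$
Summing and using (1),
$$\sum_i\frac{v_i^2}{w_i}\le\|u\|_2^2-\sum_{i\in D}p_i+\sum_{j\in C}q_j=\|u\|_2^2 .$$
A second application of Cauchy–Schwarz yields
$$\|v\|_1^2\le\Big(\sum_iw_i\Big)\Big(\sum_i\frac{v_i^2}{w_i}\Big)\le2k\,\|u\|_2^2 .$$

For optimality, note that the average absolute error of any repair is at least its error for the sample mean. By Proposition 2.1, the worst case of the latter is at least $\beta\sqrt{2k/n}$. $\square$

### E.2 Proof of Theorem 4.2

**Upper bound.** Relabel $D$ as $1,\dots,n-k$ so that the values $s_i=|r_i|$ are nonincreasing. Since $D$ omits $k$ indices, $|r|_{(i+k)}\le s_i\le|r|_{(i)}$. On $D$, the size of the repair error is $d_i=(s_i-\tau)_+$. The definition of $\tau$, which implies $\tau\ge|r|_{(2k)}$, gives
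$$\sum_{i\le k}s_i\ge k\tau,\qquad d_i=0\ \text{ for } i\ge2k,\qquad\sum_{i>k}d_i\le k\tau. \tag{8}$$
We claim that there are weights in $[0,1]$ on $D$, positive wherever $d_i>0$ and of total at most $k$, such that
$$\sum_{i\in D}\frac{d_i^2}{w_i}\le2\sum_{i\le k}(s_i^2-\tau^2). \tag{9}$$

*Case $s_k\le\tau$.* Put weight $1$ on the first $k$ indices of $D$. All other $d_i$ vanish. By the first part of (8),
$$\sum_{i\le k}d_i^2\le\sum_{i\le k}(s_i-\tau)^2=\sum_{i\le k}(s_i^2-\tau^2)-2\tau\sum_{i\le k}(s_i-\tau)\le\sum_{i\le k}(s_i^2-\tau^2).$$
The last sum is therefore nonnegative, and (9) follows.

*Case $s_k>\tau$.* Put weight $1/2$ on the first $\min\{2k,n-k\}$ indices of $D$. By (8),
$$\sum_{i>k}d_i^2\le d_k\,k\tau\le\tau\sum_{i\le k}d_i .$$
Thus $2\sum_{i\in D}d_i^2\le2\sum_{i\le k}(d_i^2+\tau d_i)$. For $i\le k$ we have $s_i^2-\tau^2=d_i^2+2\tau d_i$, so (9) holds again.

On $C$, use weight $1$ and the bound $v_j^2\le2u_j^2+2\tau^2$. Adding (9) cancels the terms in $\tau^2$:
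$$\sum_i\frac{v_i^2}{w_i}\le2\sum_{j\in C}u_j^2+2\sum_{i\le k}s_i^2\le2\|u\|_{(2k)}^2 .$$
Lemma 2.3 now gives the upper bound.

**Lower bound.** Take $r=\mathbf 1$. Applying the assumed guarantee to $y=\widetilde y$ and $T(z)=\sum_iz_i$ gives $n-\sum_i\widehat u_i\le2ck$. If $C$ indexes the $k$ largest entries of $\widehat u$, then
$$\sum_{j\in C}\widehat u_j\ge k\,(1-2ck/n).$$
Now apply the guarantee to $y=\widetilde y-2\cdot\mathbf 1_C$ and $T(z)=\sum_{j\in C}z_j$. This gives
$$k\,(2-2ck/n)\le c\sqrt k\sqrt{2k},$$
which rearranges to $c\ge\sqrt2/(1+\sqrt2\,k/n)$. $\square$

### E.3 Proof of Corollary 5.1

By the law of large numbers, $\|y-f\|_2/\sqrt n$ converges almost surely to a number $\beta_P<\beta$. In particular, the event $G_n=\{\|y-f\|_2\le\beta\sqrt n\}$ has probability tending to one.

(i) We follow the argument of Anonymous (2026, Proposition 2.2). On $G_n$, Theorem 3.1 bounds the distance between $\frac1n\sum_ih_i\widehat y_i$ and $\frac1n\sum_ih_iy_i$ by $\kappa\beta\|(h_i)_i\|_{(2k)}/\sqrt n$. On the same event, the triangle inequality bounds the empirical standard deviation of $(h_iy_i)_i$ by $\widehat\sigma_{hf}+\beta\max_i|h_i|$.

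Hence, on $G_n$ and for every adversary, our interval contains the usual $z$-interval computed from the clean values $h_iy_i$. That interval has asymptotic coverage at least $1-\alpha$, because $h(X)Y$ has finite variance.

(ii) Let $Q_n$ be the clean empirical distribution. Couple $\widehat y_i$ with $y_i$ and apply Theorem 4.1 to obtain
$$W_1(\widehat Q_n,Q)\le\sqrt{2\eta}\,\frac{\|y-f\|_2}{\sqrt n}+W_1(Q_n,Q).$$
The right side does not depend on the adversary. Since $\mathbb E|Y|<\infty$, we have $W_1(Q_n,Q)\to0$ almost surely. The right side therefore converges almost surely to $\beta_P\sqrt{2\eta}<\beta\sqrt{2\eta}$. $\square$
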